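# An Efficient Causal Discovery Algorithm for Sparse Linear Models without Monotone Faithfulness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-phase algorithm of Wang and Chan recovers a linear causal model on $N$ variables in $O(N^7)$ time if the model is monotone faithful. This assumption is very restrictive. The best general guarantees without it are either exponential in the largest in-degree or have an exponent that grows with a clique size. We give a deterministic algorithm that computes the Markov equivalence class from the covariance matrix in $(2d)^{O(d^2)}N^6$ operations whenever every $n$ vertices of the network span at most $dn$ edges. In-degrees and out-degrees may be unbounded. The guarantee holds for almost all edge weights and for arbitrary disturbance distributions and variances, and it covers every monotone faithful model with $d=1$. We also prove that any algorithm based on yes/no conditional independence (CI) tests needs $N^{\Omega(d)}$ tests on these networks. A fixed exponent therefore requires more information than such tests provide.

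**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications—*Data Mining*

**General Terms:** Algorithms, Theory

**Keywords:** Bayesian networks, linear models, rank constraints, fixed-parameter tractability

## 1. INTRODUCTION

The SGS and PC algorithms [13] learn a Bayesian network from CI tests, and both may need exponentially many. TPDA [2] obtains a polynomial bound by assuming monotone faithfulness, which ties the strength of a dependence to the set of active paths. Wang and Chan [16] carried this idea over to linear models with arbitrary disturbances, using the size of partial correlations to guide an $O(N^7)$ search. Chickering and Meek [3] showed, however, that the assumption behind TPDA excludes most networks. The same is true of its linear version (section 5.1).

Later work has improved the bounds under ordinary faithfulness. MARVEL [10] uses $O(N^2+N\Delta_{\rm in}^2 2^{\Delta_{\rm in}})$ tests, where $\Delta_{\rm in}$ is the largest in-degree. GAS [5], which builds on [12], uses $N^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. Other methods for linear models need non-Gaussian disturbances [11] or conditions on their variances [6, 9].

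Call a network *$d$-sparse* if every $n$ of its vertices span at most $dn$ edges. This holds if its in-degree, out-degree, treewidth, degeneracy or arboricity is at most $d$. A sparse network may contain hubs with almost $N$ parents, so the bound for MARVEL is exponential on this class. Since $s\le 2d+1$, the bound for GAS is $N^{O(d)}$.

In this paper we remove $d$ from the exponent of $N$. Our algorithm has the following properties:

(i) It is correct for every faithful linear model and does not need to know $d$.

(ii) On every $d$-sparse network it takes $(2d)^{O(d^2)}N^6$ operations for almost all weights (Theorem 4.1).

(iii) It takes $O(N^6)$ operations on every model that satisfies the hypotheses of [16] (Proposition 5.1).

(iv) No algorithm based on yes/no CI tests has a bound of the form $f(d)N^{O(1)}$ (Theorem 5.1).

The algorithm removes sinks one at a time, in the manner of MARVEL. When no sink is cheap to verify, it narrows the search to a smaller set that is closed under taking children. A single independence that is destroyed by further conditioning yields such a set, as observed in [12, 5].

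The difficulty is to find that independence, because its conditioning set may have to contain many particular vertices and avoid many others. Our main contribution is a way to construct it. We look for vertices whose sets of children form a sunflower. Vanishing minors of the inverse covariance matrix then confine the equations of their common children to a space of dimension $O(d^2)$, in which a bounded search suffices. Vanishing minors [14, 7] and sparse-plus-low-rank decompositions [1] are established tools for detecting hidden variables. Here they save time in a model that has none.

Section 2 gives definitions and the framework. Section 3 describes the search for closed sets. Section 4 contains the complexity analysis and the correctness proof. Section 5 compares the result with earlier approaches, and section 6 concludes.

## 2. SPLIT-AND-REMOVE ALGORITHM

### 2.1 Preliminaries

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $N$ vertices, and let $d\ge1$ be an integer. We write $pa(v)$ and $ch(v)$ for the parents and children of $v$. Square brackets include the vertex itself: $pa[v]$, $ch[v]$, and $an[v]$, $de[v]$ for ancestors and descendants. A set is **closed** if it contains all children of its members, and **ancestral** if its complement is closed. The **moral graph** joins distinct $u,v$ when $ch[u]\cap ch[v]\neq\emptyset$.

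A path is **active** given $Z$ if none of its noncolliders is in $Z$ and all its colliders are in $an[Z]$. The set $Z$ **d-separates** $u$ and $v$ if no path between them is active. DAGs with the same d-separations are **Markov equivalent**.

**Definition 2.1** A **linear model** on $G$ is a system
$$x_v=\sum_{u\in pa(v)}\beta_{uv}x_u+e_v ,$$
whose disturbances $e_v$ are independent and have finite variances $\sigma_v^2>0$. We write $\Sigma$ for its covariance matrix, $K=\Sigma^{-1}$, and $\rho_{uv\cdot Z}$ for partial correlations. The set of all such $\Sigma$ is $\mathcal M(G)$.

Define $L_{vv}=1/\sigma_v$, $L_{uv}=-\beta_{uv}/\sigma_v$ for $u\to v$, and $L_{uv}=0$ otherwise. Column $v$ of $L$, written $\ell_v$, satisfies $\ell_v^Tx=e_v/\sigma_v$. Hence $K=LL^T$, that is,
$$K_{uv}=\sum_{w\in ch[u]\cap ch[v]}L_{uw}L_{vw}. \tag{1}$$

**Remark 2.1** We use three standard facts.

* **(F1)** A partial correlation $\rho_{uv\cdot Z}$ vanishes throughout $\mathcal M(G)$ exactly when $Z$ d-separates $u$ and $v$. A positive definite matrix with all these zeros belongs to $\mathcal M(G)$ [13].
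* **(F2)** Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures [15]. By (F1) they then have the same set $\mathcal M$.
* **(F3)** $Z$ d-separates $u$ and $v$ exactly when it separates them in the moral graph of $G[an[Z\cup\{u,v\}]]$ [8].

By (F3), a vertex is d-separated from a nonadjacent nondescendant by any set that contains its parents and none of its descendants. We call this the *local Markov property*.

**Definition 2.2** A matrix $\Sigma\in\mathcal M(G)$ is **faithful** to $G$ if every partial correlation that vanishes at $\Sigma$ vanishes throughout $\mathcal M(G)$. It is **rank faithful** (see [7]) if the same holds for every minor of $\Sigma$, principal or not.

**Remark 2.2** By Jacobi's identity for complementary minors, rank faithfulness can equally be stated for the minors of $K$. It implies faithfulness, because $\rho_{uv\cdot Z}=0$ exactly when $\det\Sigma_{Z\cup\{u\},Z\cup\{v\}}=0$.

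For every $G$ and all fixed disturbance variances, rank faithfulness holds for Lebesgue-almost all weights. Indeed, rescaling the variables turns any model into one with the prescribed variances, and it multiplies minors by nonzero constants. So a minor that is not identically zero on $\mathcal M(G)$ is a nonzero polynomial in the weights. There are finitely many minors.

**Definition 2.3** For $v\in W\subseteq V$, the **blanket** of $v$ in $W$ is
$$mb_W[v]=\{u\in W:((\Sigma_{WW})^{-1})_{uv}\ne0\}.$$
We omit the subscript when $W$ is the whole vertex set.

If $\Sigma$ is faithful and $W$ is ancestral, (F3) gives
$$mb_W[v]=\bigcup_{h\in ch[v]\cap W}pa[h]. \tag{2}$$

### 2.2 Framework of the Algorithm

The algorithm keeps the remaining vertices in a list of blocks, with no edge directed from a later block to an earlier one. It looks for a sink in the last block by means of the following test, a variant of the removability test in [10]. Its cost is exponential only in the part of the blanket that lies in that block.

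**Definition 2.4** Let $v\in D\subseteq W$ and $S=W\setminus D$. The vertex $v$ **passes the sink test** if the following holds for every $Z\subseteq mb_W[v]\cap D$: with $Y=S\cup Z\cup\{v\}$, the matrix $(\Sigma_{YY})^{-1}$ has no zero entry whose two indices both lie in $mb_W[v]$.

The counter $j$ below is the current guess for $d$. It determines the constants
$$\Delta=16j,\qquad r=\Delta+2j,\qquad q=r+\Delta+1,\qquad t=6j(\Delta+1)\,(\Delta+1)!\,q^{\Delta+1}.$$

**Algorithm 1: Split-and-remove**

*Data:* the matrix $\Sigma$. *Result:* a DAG on $V$.

Start with $j=1$ and the single block $V$. While a block remains, let $W$ be the union of the blocks and $D$ the last block, and perform the first step that applies.

1. If some $v\in D$ with $|mb_W[v]\cap D|\le2\Delta+1$ passes the sink test, record $mb_W[v]\setminus\{v\}$ as its parent set. Delete $v$, and discard $D$ if it is now empty.
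2. Let $\Sigma^D$ be the inverse of the $D\times D$ submatrix of $(\Sigma_{WW})^{-1}$. If $Split(\Sigma^D)$ returns a set $O$, replace $D$ by the blocks $D\setminus O$ and $O$, in this order.
3. Increase $j$ by one.

## 3. SPLITTING BY RANK CONSTRAINTS

In this section $\Sigma$ denotes the matrix passed to *Split*. The symbols $V$, $K$, $L$ and $G$ refer to that matrix.

### 3.1 Sunflowers in the Inverse Covariance Matrix

**Definition 3.1** If $\rho_{uv\cdot Z}=0$, let
$$Open(u,v,Z)=\{w\notin Z\cup\{u,v\}:\rho_{uv\cdot Z\cup\{w\}}\neq0\}.$$
Otherwise let $Open(u,v,Z)=\emptyset$.

This set is always closed (Lemma 4.3), so wrong guesses for $(u,v,Z)$ do no harm. We need a short list of triples of which at least one gives a nonempty set.

**Definition 3.2** A set $F$ of at least two vertices is a **sunflower** with **core** $C$ if $C\ne\emptyset$, $F\cap C=\emptyset$, and $ch[a]\cap ch[a']=C$ for all distinct $a,a'\in F$. The pairwise disjoint sets $\Pi_a=ch[a]\setminus C$ are its **petals**. A vertex $p$ **touches** $a\in F$ if $ch[p]\cap\Pi_a\neq\emptyset$.

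Sunflowers will be supplied by the lemma of Erdős and Rado.

**Theorem 3.1** ([4]) Any family of more than $n!\,(q-1)^n$ distinct sets of size at most $n$ contains $q$ sets whose pairwise intersections all coincide.

Suppose that a sunflower is divided into parts $A$ and $B$, with $|B|=|C|$. By (1),
$$K_{AB}=L_{AC}L_{BC}^T,\qquad K_{ap}=L_{aC}L_{pC}^T\quad\text{if } p\text{ does not touch }a. \tag{3}$$
Thus the column $K_{Ap}$ is a linear encoding of the coefficients $L_{pC}$, with errors only at the members that $p$ touches. In a sparse graph few vertices touch many members, so all but a few columns can be decoded.

### 3.2 The Splitting Procedure

Procedure *Peel* performs this decoding. It then tries to remove the core vertices and their descendants, from the last core vertex to the first.

**Algorithm 2: Peel$(A,B)$**

Here $A$ and $B$ are disjoint, $|A|=r$, and $k=|B|$ satisfies $1\le k\le\Delta$.

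1. If $K_{IB}$ is singular for some $k$-subset $I$ of $A$, return the empty family.
2. For each $p\in V$, consider the systems $K_{IB}\,z=K_{Ip}$, one for each $(k+1)$-subset $I$ of $A$. Let $P$ be the set of $p$ for which none is solvable. For $p\notin P$, let $z_p\in\mathbb R^B$ be the solution of one solvable system. If $|P|>2r\Delta$, return the empty family.
3. Form the following space, of dimension at most $k+|P|$:
$$\Gamma=\{y\in\mathbb R^V:\text{ for some }\lambda\in\mathbb R^B,\ y_p=z_p^T\lambda\text{ for all }p\notin P\}.$$
4. For each map $\varphi:P\to\{0,1,\dots,k\}$, put $\mathcal W_0=\{V\}$. For $i=1,\dots,k$, build a family $\mathcal W_i$ by treating each $W\in\mathcal W_{i-1}$ as follows.
   * Put $J=\left(\bigcap_{a\in A}mb_W[a]\right)\setminus\varphi^{-1}(i)$.
   * For each column $y$ of $(\Sigma_{JJ})^{-1}$, padded with zeros, that lies in $\Gamma$, form $W\setminus\operatorname{supp}(\Sigma y)$. Add this set to $\mathcal W_i$ if it contains $A$.
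5. Return the union of the families $\mathcal W_k$ over all $\varphi$.

**Algorithm 3: Split$(\Sigma)$**

Return the first nonempty set computed below. If there is none, report failure.

1. For each $c$ with $|mb[c]|\le t$, each $Z\subseteq mb[c]\setminus\{c\}$ with $|Z|\le\Delta$, and each $v\notin Z\cup\{c\}$, compute $Open(c,v,Z)$.
2. For each $c$ with $|mb[c]|>t$, partition $mb[c]$ arbitrarily into pieces of sizes between $t$ and $2t$. Within each piece, take all disjoint $A,B$ with $|A|=r$ and $1\le|B|\le\Delta$. Fix distinct $a,a'\in A$, and compute $Open(a,a',W\setminus\{a,a'\})$ for every $W\in Peel(A,B)$.

## 4. COMPLEXITY ANALYSIS AND CORRECTNESS PROOF

As in [16], we assume that there are no hidden variables and that covariances are exact. We count arithmetic operations and comparisons.

**Theorem 4.1** Let $\Sigma$ be the covariance matrix of a linear model on a DAG $G$ with $N$ vertices.

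(a) If $\Sigma$ is faithful to $G$, Algorithm 1 terminates and outputs a DAG that is Markov equivalent to $G$.

(b) If $G$ is $d$-sparse and $\Sigma$ is rank faithful to $G$, it does so in $(2d)^{O(d^2)}N^6$ operations.

By Remark 2.2, both conclusions hold for every $d$-sparse DAG, every choice of disturbances, and almost all weights.

### 4.1 Complexity Analysis

We bound the running time under the condition that $j$ never exceeds $d$. Section 4.2 establishes this condition.

The quantity $|W|$ minus the number of blocks is nonnegative and starts at $N-1$. It never increases, and it drops at each split. Hence there are at most $N-1$ splits, $N$ deletions and $d-1$ increases of $j$.

In one iteration, the sink tests cost $2^{O(d)}N^4$. One set $Open(u,v,Z)$ costs $O(N^3)$: after the residual covariance matrix given $Z$ has been computed, each $w$ takes constant time. Since $t=(2d)^{O(d)}$, step 1 of *Split* costs $(2d)^{O(d^2)}N^5$.

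Steps 1–3 of *Peel* cost $2^{O(d)}N^3$. In step 4 there are at most $(\Delta+1)^{2r\Delta}$ maps $\varphi$. The columns of $(\Sigma_{JJ})^{-1}$ are linearly independent, so at most $\dim\Gamma\le\Delta+2r\Delta$ of them lie in $\Gamma$. Therefore
$$|\mathcal W_i|\le(\Delta+2r\Delta)^i ,$$
whether or not $A\cup B$ is a sunflower. Each $W$ is processed in $O(N^3)$ operations. So one call of *Peel*, together with the resulting *Open* computations, costs $(2d)^{O(d^2)}N^3$.

Step 2 of *Split* has at most $N^2$ pieces and at most $\Delta(2t)^{r+\Delta}=(2d)^{O(d^2)}$ pairs $(A,B)$ per piece. One iteration thus costs $(2d)^{O(d^2)}N^5$, and the total is $(2d)^{O(d^2)}N^6$.

### 4.2 Correctness Proof

We first show that no step of the framework can make a mistake.

**Lemma 4.1** Let $S$ be ancestral and $D=V\setminus S$. If $\Sigma$ is faithful to $G$, then $\Sigma_{SS}$ is faithful to $G[S]$ and $(K_{DD})^{-1}$ is faithful to $G[D]$. The same holds for rank faithfulness.

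**Proof:** The equations for $S$ form a linear model on $G[S]$. Since $L_{DS}=0$, we have $K_{DD}=L_{DD}L_{DD}^T$. So the two operations map $\mathcal M(G)$ onto $\mathcal M(G[S])$ and onto $\mathcal M(G[D])$.

A partial correlation given $Z$ in one of the new matrices is a partial correlation of $\Sigma$, given $Z$ or $Z\cup S$ respectively. Minors of $\Sigma_{SS}$ and $K_{DD}$ are minors of $\Sigma$ and $K$. Under the corresponding hypothesis, any such quantity that vanishes does so throughout $\mathcal M(G)$, and hence throughout the image. ∎

**Lemma 4.2** Let $\Sigma$ be faithful to a DAG $G$ on $W$, let $D$ be closed, and let $v\in D$.

(a) If $v$ is a sink, it passes the sink test.

(b) If $v$ passes, then directing all edges at $v$ towards $v$ gives a Markov equivalent DAG in which $pa[v]=mb[v]$.

**Proof:** An off-diagonal entry $(u,w)$ of $(\Sigma_{YY})^{-1}$ vanishes exactly when $Y\setminus\{u,w\}$ d-separates $u$ and $w$. If $v$ is a sink, then $mb[v]=pa[v]$. Any two members of this set are adjacent or have the common child $v\in Y$. This proves (a).

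Now let $v$ pass, and put $S=W\setminus D$. We prove two claims.

*Every $u\in mb[v]\setminus\{v\}$ is adjacent to $v$.* Suppose not, and consider the ancestral set $E=S\cup an[u]\cup an[v]$. It contains no common child of $u$ and $v$, because $D$ is closed and $G$ is acyclic. Take $Z=mb[v]\cap D\cap E$. Then $Y\supseteq mb[v]\cap E$, so $u\in Y$ and $an[Y]=E$. In the moral graph of $G[E]$, all neighbors of $v$ lie in $Y\setminus\{u,v\}$. By (F3), entry $(u,v)$ vanishes, a contradiction.

*Any two nonadjacent neighbors $u,w$ of $v$ are both parents of $v$.* Suppose not, and let $w$ be the later of the two in a topological order. Then $w$ is a child of $v$, so $w\in D$ and $pa[w]\subseteq mb[v]$. Take $Z=(pa[w]\cup\{u\})\cap D$. The set $Y$ contains $u$ and $pa[w]$, and no proper descendant of $w$. By the local Markov property, entry $(u,w)$ vanishes, a contradiction.

The reoriented graph is acyclic, because $v$ is a sink and the rest is unchanged. By the first claim, $G$ has no v-structure $v\to w\leftarrow u$, so none is destroyed. By the second claim, none is created at $v$. Now (F2) and the first claim give (b). ∎

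The next lemma is essentially in [12, 5]. We include its short proof.

**Lemma 4.3** If $\Sigma$ is faithful to $G$, then $Open(u,v,Z)$ is closed.

**Proof:** Let $w$ belong to this set and put $Z'=Z\cup\{u,v\}$. If $w\in an[Z']$, conditioning on $w$ would not change the moral graph in (F3), and $u,v$ would stay separated. Hence $w\notin an[Z']$.

A child $w'$ of $w$ therefore lies outside $an[Z'\cup\{w\}]$. The moral graph on that set contains a path from $u$ to $v$ that avoids $Z$. This path also avoids $w'$, and it is present in the moral graph on the larger set $an[Z'\cup\{w'\}]$. Thus $w'\in Open(u,v,Z)$. ∎

**Proposition 4.1** If $\Sigma$ is faithful to $G$, Algorithm 1 terminates and outputs a DAG that is Markov equivalent to $G$. If $\Sigma$ is rank faithful, every matrix $\Sigma^D$ passed to *Split* is rank faithful to $G[D]$.

**Proof:** We maintain two invariants. The matrix $\Sigma_{WW}$ is faithful (respectively, rank faithful) to $G[W]$. No edge of $G[W]$ points from a later block to an earlier one.

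Under these invariants $D$ is closed in $G[W]$. By Lemma 4.1, $\Sigma^D$ is faithful (respectively, rank faithful) to $G[D]$. A set returned by *Split* is a nonempty proper subset of $D$, and it is closed by Lemma 4.3. So a split preserves the invariants.

When $v$ is deleted, apply Lemma 4.1 to the equivalent DAG from Lemma 4.2(b). In that DAG, $W\setminus\{v\}$ is ancestral and induces $G[W\setminus\{v\}]$. So a deletion preserves the invariants too.

The last block always contains a sink of $G[W]$. By Lemma 4.2(a), step 1 always applies once $2\Delta+1\ge N$. Hence the algorithm terminates.

Finally, adding a sink with the same parents to two equivalent DAGs gives equivalent DAGs, by (F2). Lemma 4.2(b) and induction over the deletions, in reverse order, show that the output is equivalent to $G$. ∎

It remains to show that *Split* succeeds when it is needed. **In Lemmas 4.4 and 4.5 and Proposition 4.2, $G$ is $d$-sparse, $\Sigma$ is rank faithful to $G$, and $j=d$.**

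**Lemma 4.4** Let $A,B$ be disjoint, and let $A\cup B$ be a sunflower with core $C$ and petals of size at most $\Delta$. Suppose that $|A|=r$ and $|B|=|C|=k\le\Delta$. Then:

(a) $Peel(A,B)$ reaches step 3;

(b) $P$ consists exactly of the vertices that touch at least $r-k$ members of $A$;

(c) $\ell_h\in\Gamma$ for every $h\in C$.

**Proof:** A minor of $LL^T$ is a polynomial in the entries $L_{uw}$ with $w\in ch[u]$. These entries range over a nonempty open set as the model varies. By rank faithfulness, to show that a minor of $K$ is nonzero it suffices to find one real assignment to these entries for which the polynomial is nonzero. The assignment may make $L$ singular.

Let $I\subseteq A$ have size $k$. By (3), $\det K_{IB}=\det L_{IC}\det L_{BC}$. Assigning identity matrices to $L_{IC}$ and $L_{BC}$ shows that this minor is nonzero. So step 1 is passed, and in the true model $L_{BC}$ and all these $L_{IC}$ are invertible.

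Now let $I\subseteq A$ have size $k+1$, and let $p\in V$.

*Suppose that $p$ touches no member of $I$.* By (3), the system in step 2 reads $L_{IC}L_{BC}^Tz=L_{IC}L_{pC}^T$. As $L_{IC}$ has full column rank, it has a unique solution, which satisfies
$$z^TL_{BC}=L_{pC}. \tag{4}$$

*Suppose that $p$ touches some $a\in I$.* Then $p\notin B$. If $p\in I$, choose $a=p$, which is possible because $p\in\Pi_p$. Pick $w\in ch[p]\cap\Pi_a$. Assign identity matrices to $L_{I\setminus\{a\},C}$ and $L_{BC}$, put $L_{aw}=L_{pw}=1$, and set all other entries to zero. The submatrix of $LL^T$ with rows $I$ and columns $B\cup\{p\}$ becomes a permutation matrix. Hence the true matrix $K_{I,B\cup\{p\}}$ is nonsingular, and the system has no solution.

So $p\in P$ exactly when at most $k$ members of $A$ are untouched by $p$. This is (b).

Let $\Pi=\bigcup_{a\in A}\Pi_a$, so that $|\Pi|\le r\Delta$. Every vertex of $P\setminus\Pi$ has at least $r-k\ge2d$ children in $\Pi$. Sparsity of the set $P\cup\Pi$ gives
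$$2d\,|P\setminus\Pi|\le d\,(|P\setminus\Pi|+|\Pi|).$$
Thus $|P|\le2|\Pi|\le2r\Delta$, which proves (a).

For $h\in C$, equation (4) gives $L_{ph}=z_p^TL_{Bh}$ for all $p\notin P$. Taking $\lambda=L_{Bh}$ proves (c). ∎

**Lemma 4.5** Under the hypotheses of Lemma 4.4, the family $Peel(A,B)$ contains $W^*=V\setminus de[C]$. Moreover, $Open(a,a',W^*\setminus\{a,a'\})\ne\emptyset$ for all distinct $a,a'\in A$.

**Proof:** We first note that, for every vertex $h$,
$$\operatorname{supp}(\Sigma\ell_h)=de[h]. \tag{5}$$
Entry $w$ of this vector is $\operatorname{Cov}(x_w,e_h)/\sigma_h$. It is zero for $w\notin de[h]$ and equals $\sigma_h$ for $w=h$. For a proper descendant $w$, $\operatorname{Cov}(x_w,e_h)$ is the partial covariance of $x_w$ and $x_h$ given $pa(h)$. It is nonzero because a directed path from $h$ to $w$ is active.

List $C$ as $h_1,\dots,h_k$ in reverse topological order. Put $W_0=V$ and $W_i=W_{i-1}\setminus de[h_i]$. Each $W_i$ is ancestral, and
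$$C\cap W_{i-1}=\{h_i,\dots,h_k\}.$$
Each $W_i$ contains $A$, because the members of $A$ are parents of every core vertex.

For $p\in P$, put $\varphi(p)=i$ if $p\in W_{i-1}$ and $p$ is a proper descendant of $h_i$. There is at most one such $i$. If there is none, put $\varphi(p)=0$. We prove by induction that $W_i\in\mathcal W_i$ for this $\varphi$. The case $i=0$ is clear.

Consider the set $J$ formed from $W=W_{i-1}$. By (2), $pa[h_i]\subseteq mb_W[a]$ for every $a\in A$. No member of $pa[h_i]$ has label $i$. Hence $pa[h_i]\subseteq J$.

Next, $J$ contains no proper descendant $p$ of $h_i$. Such a vertex comes after $h_i,\dots,h_k$ in the topological order, so $ch[p]\cap C\cap W=\emptyset$. If $p\in mb_W[a]$ for all $a\in A$, then (2) forces $p$ to touch every member of $A$. By Lemma 4.4(b), $p\in P$. Then $\varphi(p)=i$, so $p\notin J$.

Thus $\ell_{h_i}$ is supported in $J$, and by (5) the restriction of $\Sigma\ell_{h_i}$ to $J$ is nonzero only at $h_i$. It follows that column $h_i$ of $(\Sigma_{JJ})^{-1}$, padded with zeros, is a nonzero multiple of $\ell_{h_i}$. It lies in $\Gamma$ by Lemma 4.4(c). By (5), the set it contributes is $W_i$. This completes the induction, and $W_k=W^*$.

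Finally, $ch[a]\cap ch[a']=C$ is disjoint from $W^*$. By (2), $a$ and $a'$ have zero partial correlation given the rest of $W^*$. Conditioning also on any $h\in C$ activates the path $a\to h\leftarrow a'$. ∎

**Proposition 4.2** If every sink of $G$ has more than $2\Delta$ parents, then $Split(\Sigma)$ returns a set.

**Proof:** An *outside parent* of a set is a vertex that is not in the set but has a child in it. Let $U$ be an inclusion-minimal nonempty closed set with at most $\Delta$ outside parents. Such a set exists, since $V$ has no outside parents. Put $n=|U|$.

The set $U$ contains a sink, so $n>\Delta\ge16$. Together with its outside parents, $U$ has fewer than $2n$ vertices. These vertices span every edge that meets $U$, so there are at most $2dn$ such edges. Consequently
$$\sum_{c\in U}\deg(c)\le4dn,\qquad \sum_{h\in U}|pa[h]|\le3dn. \tag{6}$$

Let $R$ be the set of $c\in U$ with $\deg(c)\le\Delta$ and $de[c]\ne U$. By (6), at most $n/4$ vertices of $U$ have degree above $\Delta=16d$. By acyclicity, at most one has $de[c]=U$. Hence $|R|\ge n/2$.

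*Case 1: some $c\in R$ has $|mb[c]|\le t$.* The set $de[c]$ is a nonempty closed proper subset of $U$, so it has more than $\Delta$ outside parents. One of them, say $v$, is not a parent of $c$. It has a child $w\in de[c]\setminus\{c\}$.

By the local Markov property, $pa(c)$ d-separates $c$ and $v$. The path $c\to\cdots\to w\leftarrow v$ is active given $pa(c)\cup\{w\}$. So $Open(c,v,pa(c))\ne\emptyset$, and this triple is among those listed in step 1.

*Case 2: every $c\in R$ has $|mb[c]|>t$.* Assign to each $c\in R$ a vertex $h\in ch[c]\subseteq U$ for which $|pa[h]|$ is largest. Let $R_h\subseteq pa[h]$ be the set of vertices assigned to $h$. By (6) and $|R|\ge n/2$, some $h$ has $|R_h|\ge|pa[h]|/(6d)$.

Fix $c\in R_h$. By (2), $R_h\subseteq mb[c]$ and $|mb[c]|\le(\Delta+1)|pa[h]|$. Therefore
$$\frac{|R_h|}{|mb[c]|}\ge\frac1{6d(\Delta+1)}.$$
At least this fraction of some piece of $mb[c]$ lies in $R_h$. By the choice of $t$, that piece contains at least $(\Delta+1)!\,q^{\Delta+1}$ members of $R_h$.

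For these members $a$, the sets $ch[a]$ have size at most $\Delta+1$ and contain $h$. They are distinct, by acyclicity. Theorem 3.1 yields $q$ members whose sets $ch[a]$ have a common pairwise intersection $C$, and $h\in C$.

At most one of the $q$ members lies in $C$, since two would be children of each other. Hence the piece contains a sunflower with core $C$ and $q-1=r+\Delta$ members. Its core and petals are nonempty, so each has size at most $\Delta$. Choose disjoint subsets $A,B$ of it with $|A|=r$ and $|B|=|C|$. This pair is among those listed in step 2, and it produces a nonempty set by Lemma 4.5. ∎

**Proof of Theorem 4.1:** Part (a) is contained in Proposition 4.1. For (b), consider an iteration with $j=d$. The graph $G[D]$ is $d$-sparse, and $\Sigma^D$ is rank faithful to it.

Suppose that some sink $v$ of $G[D]$ has at most $2\Delta$ parents in $D$. Then $v$ is a sink of $G[W]$ and $|mb_W[v]\cap D|\le2\Delta+1$, so step 1 applies by Lemma 4.2(a). If there is no such sink, *Split* succeeds by Proposition 4.2. Thus $j$ never exceeds $d$, and section 4.1 gives the running time. ∎

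## 5. COMPARISON WITH EARLIER APPROACHES

### 5.1 Monotone Faithful Models

Wang and Chan assume faithfulness together with a monotonicity condition [16, Definition 3.1]. For conditioning sets of size one, their condition says:

> **(M)** $|\rho_{uv}|>|\rho_{uv\cdot c}|$ if and only if $c$ is an interior vertex of a collider-free path between $u$ and $v$.

The next proposition shows that Theorem 4.1 contains their guarantee, with $O(N^6)$ in place of $O(N^7)$. Its first part is a linear counterpart of the criticism in [3].

**Proposition 5.1** If $\Sigma$ is faithful to $G$ and satisfies (M), then $G$ is a disjoint union of stars whose edges point to their centers. In particular $G$ is 1-sparse. Moreover, $\Sigma$ is rank faithful.

**Proof:** Both sides of
$$(1-\rho_{uv}^2)(1-\rho_{uc\cdot v}^2)=(1-\rho_{uc}^2)(1-\rho_{uv\cdot c}^2)$$
equal the fraction of the variance of $x_u$ that remains after regression on $x_v,x_c$. Hence $|\rho_{uc}|>|\rho_{uc\cdot v}|$ exactly when $|\rho_{uv}|>|\rho_{uv\cdot c}|$.

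Suppose that $v$ has a child $c$ and another neighbor $u$. By (M) the first inequality holds, and so the second holds too. By (M) again, $c$ lies inside a collider-free path between $u$ and $v$, so it is an ancestor of one of them. It must be an ancestor of $u$. If $u\to v$, this gives a cycle. If $v\to u$, the symmetric argument makes $u$ an ancestor of $c$, which also gives a cycle. So a vertex with a child has no other neighbor, and $G$ has the stated form.

The matrix $K$ is block diagonal. Each of its minors is identically zero or, up to sign, a product of minors of the blocks. So consider one star, with center $h$. Its block is $\ell_h\ell_h^T+\operatorname{diag}(\delta)$, where $\delta_h=0$ and $\delta_u>0$ for the leaves. By faithfulness, $\ell_h$ has no zero entry on the star.

Take a minor with rows $I$ and columns $I'$. If $I=I'$, it is positive. If $|I\setminus I'|\ge2$, two of its rows are linearly dependent for all parameters. If $I\setminus I'=\{a\}$ and $I'\setminus I=\{b\}$, it equals $\pm L_{ah}L_{bh}\prod_{u\in I\cap I'}\delta_u$. This vanishes only if $h\in I\cap I'$, and then it vanishes identically. ∎

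### 5.2 Algorithms Based on Yes/No Tests

Call an algorithm **test-based** if it sees the distribution only through queries that ask whether two sets of variables are independent given a third. It may be adaptive and randomized, and the sets may have any size. PC, MARVEL and GAS are test-based.

The lower bounds in [10, 17, 5] hide a missing edge inside a clique, which gives a bound exponential in the clique size. To obtain a growing power of $N$, we construct a sparse graph in which *every* independence is hard to find.

**Theorem 5.1** Let $N\ge125$ and $1\le k\le N^{1/3}$ be integers. Suppose that a test-based algorithm recovers the Markov equivalence class, with probability at least $2/3$, for every rank faithful Gaussian model on a $(2k+3)$-sparse DAG with $N$ vertices. Then it needs at least $\frac14(N^{1/3}/k)^k$ queries in the worst case.

**Proof:** Put $m=\lfloor N^{1/3}\rfloor$. Order the vertices in consecutive groups $T,X,\{y\},H,T'$, where $|T|=|T'|=k$ and $|H|=m+2$. All edges follow this order.

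Make each vertex of $T\cup\{y\}\cup T'$ adjacent to all other vertices. Give each vertex of $X$ exactly two children in $H$, so that every pair in $H$ has at least $m$ common parents in $X$. There are enough vertices, because $2k+m+3+m\binom{m+2}2\le m^3$ for $m\ge5$ and $k\le m$. Any $n$ vertices span at most $(2k+1)n+2n$ edges, so the graph is $(2k+3)$-sparse. Fix a rank faithful Gaussian model on it.

Suppose that $Z$ d-separates $u$ and $v$. Then $u,v$ are nonadjacent members of $X\cup H$. The vertices of $T$ are common parents of $u,v$ and those of $T'$ are common children, so $T\subseteq Z$ and $T'\cap Z=\emptyset$.

Suppose also that $Z$ meets $H$, so that $y\in an[Z]$. There are three cases.

* If $u,v\in X$, the path $u\to y\leftarrow v$ is active, so this case cannot occur.
* If $u,v\in H$, then $Z$ contains their common parents in $X$.
* If $u\in X$ and $v\in H$, then $Z$ contains every parent $w\in X$ of $v$. Otherwise $u\to y\leftarrow w\to v$ would be active.

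Hence each separable pair $u,v$ has $m$-element sets $H_{uv}\subseteq H\setminus\{u,v\}$ and $X_{uv}\subseteq X\setminus\{u,v\}$ such that every separating set $Z$ satisfies
$$(T\subseteq Z\text{ and }H_{uv}\cap Z=\emptyset)\quad\text{or}\quad(X_{uv}\subseteq Z\text{ and }T'\cap Z=\emptyset). \tag{7}$$

Now label the vertices uniformly at random, and fix a query. Choose one label from each of its first two sets. The answer "independent" requires the corresponding vertices $u,v$ to be d-separated by the conditioning set $Z$. Given $u$ and $v$, the set $Z$ is a uniformly random subset, of a fixed size, of the other vertices.

Each alternative in (7) prescribes the intersection of $Z$ with a set of $m+k$ vertices. There are $\binom{m+k}k$ possible intersections of the prescribed size, and they are equally likely and mutually exclusive. So the answer is "independent" with probability at most $2/\binom{m+k}k$.

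Let the algorithm make at most $Q$ queries, and fix its random bits. Answering "dependent" for up to $Q$ steps determines at most $Q$ queries and at most one output. The actual run departs from this one with probability at most $2Q/\binom{m+k}k$.

A fixed output is correct with probability at most $1/N$, because the labels of the vertices adjacent to all others form a uniformly random $(2k+1)$-set. Averaging over the random bits gives
$$\frac23\le\frac{2Q}{\binom{m+k}k}+\frac1N .$$
Therefore $Q\ge\frac14\binom{m+k}k\ge\frac14(N^{1/3}/k)^k$. ∎

Take $k=\lfloor(d-3)/2\rfloor$. For fixed $d\ge5$, Theorem 5.1 and the upper bound of [5] show that the best test-based algorithm uses $N^{\Theta(d)}$ queries on $d$-sparse networks. Algorithm 1 uses $O(N^6)$ operations on the same rank faithful models.

The gap becomes superpolynomial when $d$ grows. If $d\to\infty$ with $d=O(\sqrt{\log N/\log\log N})$, Algorithm 1 still runs in polynomial time, and no test-based algorithm does.

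## 6. CONCLUDING REMARKS

We have shown that linear causal models on sparse networks can be learned in polynomial time with an exponent that does not depend on the sparsity level. The guarantee (i) replaces monotone faithfulness by a condition that holds for almost all weights, (ii) allows hubs of any in-degree or out-degree, and (iii) places no condition on the disturbances beyond independence and finite positive variance. Wang and Chan proposed that the numerical values of partial correlations can speed up causal discovery. Theorems 4.1 and 5.1 prove that covariance values give a speedup that no choice of yes/no tests can match.

The result has limits. It assumes exact covariances and gives no sample-size bound. The factor $(2d)^{O(d^2)}$ is large, and we make no claim of practical speed. On dense networks with small undirected cliques GAS has the better bound, although the two algorithms can be run side by side because both are correct under faithfulness. We do not know whether our running time can be achieved under ordinary faithfulness alone.

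## 7. REFERENCES

[1] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky. Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 40(4):1935–1967, 2012.

[2] J. Cheng, R. Greiner, J. Kelly, D. A. Bell, and W. Liu. Learning Bayesian networks from data: An information-theory based approach. *Artif. Intell.*, 137(1-2):43–90, 2002.

[3] D. M. Chickering and C. Meek. Monotone DAG faithfulness: A bad assumption. Technical Report MSR-TR-2003-16, Microsoft Research, 2003.

[4] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35:85–90, 1960.

[5] M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

[6] A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. In *Proc. AISTATS*, pages 1466–1475, 2018.

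[7] B. Huang, C. J. H. Low, F. Xie, C. Glymour, and K. Zhang. Latent hierarchical causal structure discovery with rank constraints. In *Proc. NeurIPS*, 2022.

[8] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

[9] P.-L. Loh and P. Bühlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. *J. Mach. Learn. Res.*, 15:3065–3105, 2014.

[10] E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2020.

[11] S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.*, 7:2003–2030, 2006.

[12] K. Shiragur, J. Zhang, and C. Uhler. Causal discovery with fewer conditional independence tests. In *Proc. ICML*, 2024.

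[13] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

[14] S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.*, 38(3):1665–1685, 2010.

[15] T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proc. UAI*, 1990.

[16] Z. Wang and L. Chan. An efficient causal discovery algorithm for linear models. In *Proc. KDD*, 2010.

[17] J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.
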